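# Sharp Stability Threshold and Error Bounds for Projected Value Iteration with Weighted $L_p$-Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Lim and Lee showed that soft Bellman residual minimization is quasi-optimal when the Bellman operator contracts in a weighted $L_p$-norm. They noted that their argument does not cover projected value iteration (PVI) in the same norm. We determine what a contraction rate $\beta$ does guarantee for PVI. The iteration is stable and quasi-optimal if $\beta<1/\Lambda_p$, where $\Lambda_p$ is Franchetti's constant, and we give the exact worst-case error coefficient. Above this threshold, PVI can diverge or have no fixed point, even for on-policy evaluation with one feature. The threshold equals $1$ only at $p=2$, is about $0.825$ at $p=4$, and tends to $1/2$ as $p\to\infty$. For $p\ne2$, no positive contraction rate guarantees convergence. Relative to the best approximation error, the worst persistent oscillation at small $\beta$ has order $\beta^{2/(p-2)}$ for $p>2$ and $\beta^{p/(2-p)}$ for $p<2$.

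## I. INTRODUCTION

Projected value iteration (PVI) approximately solves a Markov decision process (MDP) by alternating a Bellman backup with a projection onto a linear function class. Its divergence is usually explained by a mismatch of norms: the backup contracts in $L_\infty$, while the projection is taken in $L_2$. Yang, Lim and Lee [1] remove this mismatch with a weighted $L_p$-norm, in which the soft Bellman operator contracts at a rate $\gamma_{p,w}<1$ once $p$ is large. They prove that the minimizer of the Bellman residual is then within a factor
$$C(p)=\frac{1+\gamma_{p,w}}{1-\gamma_{p,w}}$$
of the best approximation. They set PVI aside because $L_p$ projections need not be nonexpansive, and they report an unstable experiment.

The failure of a contraction argument does not say whether PVI stays bounded, has a fixed point, or is accurate. This paper answers these questions for every $p\in(1,\infty)$, with upper bounds and matching examples.

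### A. Related Works

For $p=2$, Tsitsiklis and Van Roy showed that a $\beta$-contraction in the projection norm gives a unique projected fixed point, with error coefficient $1/\sqrt{1-\beta^2}$ [2], [3]. They also gave a two-state divergence example with non-stationary weights [4], whose transition matrix we reuse in Theorem 10. Gordon [5] obtained convergence by restricting the fitting operator. Recent analyses of projected and soft fitted iterations [6], [7] also use least-squares projections.

For other norms, Munos [8] and Munos and Szepesvári [9] bound performance in terms of per-iteration errors or the inherent Bellman error. These quantities can be unbounded even when the optimal value function is representable. Max-norm projections were used in [10], and Szita and Lőrincz [11] observed that they can be expansive. Asadi et al. [12] give a convergence condition for general losses under strong convexity and Lipschitz-gradient assumptions. The loss $|t|^p$ has both properties only at $p=2$. We know of no earlier sharp threshold or error coefficient for PVI with $p\ne2$.

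Our tools come from approximation theory. Franchetti [13] computed the norm $\Lambda_p$ of the centering operator on $L_p$, and Móri [14] gave a proof by reduction to two-valued variables; see [15] for an account. The same constant is known, through the radial constant studied in [13], to bound the norms of metric projections onto subspaces of $L_p$. Boundedness of PVI below the threshold is a short consequence of that fact. The exact error coefficient and the Markov chains showing sharpness are new here. Lemma 11 is a form of Björnestål's Hölder estimate [16].

### B. Contributions

First, we prove that if the soft Bellman operator contracts at a rate $\beta<1/\Lambda_p$, then PVI has a fixed point and its asymptotic error is at most an explicit coefficient $K_p(\beta)$ times the best approximation error (Theorem 6).

Second, we show that neither the threshold nor the coefficient can be improved, for any $p$ and $\beta$ (Theorem 9). The examples use one feature, an ergodic chain, and its uniform stationary distribution as the weights.

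Third, in the limit $p\to\infty$ considered in [1], we show that the critical discount factor is $1/2$ and the optimal coefficient is $1/(1-2\gamma)$ (Theorem 10).

Finally, we find the exact order of the persistent oscillations at small contraction rates (Theorem 13). We also show that, for $p\neq2$, on-policy PVI can approximate any continuous dynamics (Theorem 14).

## II. PRELIMINARIES

### A. Notation

Throughout, $1<p<\infty$ and $q=p/(p-1)$. For weights $w_i>0$ with sum one and $x,y\in\mathbb R^n$, we write
$$\|x\|=\|x\|_{p,w}=\Big(\sum_i w_i|x_i|^p\Big)^{1/p},\qquad \langle x,y\rangle=\sum_i w_ix_iy_i .$$
The function $\psi(t)=|t|^{p-1}\operatorname{sgn}t$ acts on vectors entrywise, and $t_+=\max\{t,0\}$. For nonzero $x,u$, define
$$\cos_p(x,u):=\frac{\langle x,\psi(u)\rangle}{\|x\|\,\|u\|^{p-1}},$$
which lies in $[-1,1]$ by Hölder's inequality. All random variables take finitely many values, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

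### B. Markov decision process

Consider a finite MDP with discount factor $\gamma\in(0,1)$ and $n=|\mathcal S||\mathcal A|$. The soft Bellman operator with temperature $\lambda>0$ is
$$(F_\lambda Q)(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)\,\lambda\ln\sum_{a'}e^{Q(s',a')/\lambda},$$
and $Q_\lambda^*$ is its fixed point. For a feature matrix $\Phi\in\mathbb R^{n\times d}$ of full column rank, let
$$\mathcal Q_\Phi=\{\Phi\theta:\theta\in\mathbb R^d\},\qquad \varepsilon=\min_{Q\in\mathcal Q_\Phi}\|Q-Q_\lambda^*\|.$$

The metric projection $\Gamma=\Gamma_{p,w}$ onto $\mathcal Q_\Phi$ is single-valued and continuous. The point $\Gamma y\in\mathcal Q_\Phi$ is characterized by
$$\langle v,\psi(\Gamma y-y)\rangle=0\quad\text{for all }v\in\mathcal Q_\Phi. \tag{1}$$
In particular, $\Gamma(ty+v)=t\,\Gamma y+v$ for $t\in\mathbb R$ and $v\in\mathcal Q_\Phi$. PVI is the iteration
$$Q_{k+1}=\Gamma(F_\lambda Q_k),\qquad Q_k=\Phi\theta_k .$$

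We say that an instance has *contraction rate* $\beta\in(0,1)$ if
$$\|F_\lambda Q-F_\lambda Q'\|\le\beta\|Q-Q'\|\quad\text{for all }Q,Q'\in\mathcal Q_\Phi\cup\{Q^*_\lambda\}. \tag{2}$$
There are two main cases.

- By [1, Proposition 3], every MDP satisfies (2) with $\beta=\gamma_{p,w}:=\gamma(nw_{\max}/w_{\min})^{1/p}$.
- An instance is *on-policy* if it has one action, $P$ is irreducible, and $w$ is stationary for $P$. Then $F_\lambda Q=R+\gamma PQ$, and Jensen's inequality gives (2) with $\beta=\gamma$ for every $p$.

Our examples have one action. To obtain any number of actions, duplicate that action and its features, split the weights equally, and subtract $\gamma\lambda\ln|\mathcal A|$ from the rewards. This preserves (2), $\varepsilon$, and the sequence $\theta_k$.

### C. Definitions and lemmas

**Lemma 1** ([13], [14]; see [15, Section 1]). *Let*
$$\Lambda_p:=\max_{0\le t\le1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{q-1}+(1-t)^{q-1}\big)^{1/q}.$$
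*Every random variable satisfies $\|Y-\mathbb EY\|_p\le\Lambda_p\|Y\|_p$, with equality for some nonzero two-valued $Y$. Moreover, $\Lambda_p=\Lambda_q$, $\Lambda_2=1$, $1<\Lambda_p<2$ for $p\ne2$, and $\Lambda_p\to2$ as $p\to\infty$.*

For example, $\Lambda_3=\frac13(17+7\sqrt7)^{1/3}\approx1.096$ and $\Lambda_4=(1+\frac23\sqrt3)^{1/4}\approx1.212$.

**Definition 2** (Error Coefficient). For $\beta\in(0,1)$, let
$$\mu_p(\beta):=\inf_{a,b>0}\left[\Big(\frac{b(1+a)^q+a|1-b|^q}{a+b}\Big)^{1/q}-\beta\Big(\frac{ba^q+ab^q}{a+b}\Big)^{1/q}\right].$$
Set $K_p(\beta):=1/\mu_p(\beta)$ if $\mu_p(\beta)>0$, and $K_p(\beta):=\infty$ otherwise.

The bracket equals $\|1+Z\|_q-\beta\|Z\|_q$, where $Z$ is the mean-zero variable with values $a$ and $-b$.

**Lemma 3.** *We have $\mu_p(\beta)<1$ and $K_2(\beta)=1/\sqrt{1-\beta^2}$. If $\beta\Lambda_p<1$, then $K_p(\beta)\le1/(1-\beta\Lambda_p)$. If $\beta\Lambda_p\ge1$, then $\mu_p(\beta)\le0$, with strict inequality when $\beta\Lambda_p>1$.*

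*Proof.* For $a=b\to0$, the bracket is $1-\beta a+O(a^2)$, so $\mu_p(\beta)<1$. For $p=2$, it is $\sqrt{1+ab}-\beta\sqrt{ab}$, whose minimum is $\sqrt{1-\beta^2}$.

For mean-zero $Z$, we have $\|1+Z\|_q\ge1$ and $\|Z\|_q\le\Lambda_p\|1+Z\|_q$. This gives $\mu_p(\beta)\ge1-\beta\Lambda_p$ when $\beta\Lambda_p<1$.

If $\beta\Lambda_p\ge1$, then $\Lambda_p>1$, so the extremal variable of Lemma 1 for the exponent $q$ has nonzero mean. Rescale it to the form $1+Z$ with $\mathbb EZ=0$. The bracket then equals $(1-\beta\Lambda_p)\|1+Z\|_q$. ∎

The next lemma shows that two-valued variables are the worst case in Definition 2.

**Lemma 4.** *Every random variable $V$ satisfies*
$$\mu_p(\beta)\,|\mathbb EV|+\beta\|V-\mathbb EV\|_q\le\|V\|_q .$$

*Proof.* The claim is clear if $\mathbb EV=0$ or $V$ is constant. Otherwise, rescale so that $V=1+Z$ with $\mathbb EZ=0$. It suffices to show that, for each $s>0$,
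$$H(s):=\inf\{\mathbb E|1+Z|^q:\ \mathbb EZ=0,\ \mathbb E|Z|^q=s\}$$
is attained by a two-valued variable. This is trivial for $q=2$, so let $q\ne2$.

Mixing distributions shows that $H$ is convex. Let $\alpha$ be a subgradient at $s$, and put
$$g(z)=|1+z|^q-\alpha|z|^q-H(s)+\alpha s .$$
Then $\mathbb Eg(Z)\ge0$ for every nonzero mean-zero $Z$. For two-valued $Z$, this reads $g(a)/a\ge-g(-b)/b$ for all $a,b>0$. Hence there is $\ell\in\mathbb R$ such that $f(z):=g(z)-\ell z$ is nonnegative on $\mathbb R$.

This forces $\alpha<1$. Indeed, as $|z|\to\infty$, we have $g(z)\sim(1-\alpha)|z|^q$ if $\alpha>1$, and $g(z)\sim q|z|^{q-1}\operatorname{sgn}z$ if $\alpha=1$. Since $q\ne2$, neither behavior admits a linear minorant.

Next, $f$ has at most two zeros. It is continuously differentiable, and away from $-1$ and $0$,
$$f''(z)=q(q-1)\big(|1+z|^{q-2}-\alpha|z|^{q-2}\big).$$
This expression has at most two zeros and does not change sign across $-1$ or $0$. Thus the line splits into at most three intervals on which $f'$ is strictly monotone, and $f'$ has at most three zeros. Three zeros of the nonnegative function $f$ would give five zeros of $f'$.

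Finally, let $Z_j$ be a minimizing sequence for $H(s)$, so that $\mathbb Ef(Z_j)\to0$. Since $f$ is continuous and $f(z)\sim(1-\alpha)|z|^q$, its zero set $\mathcal Z$ is nonempty and $\|\operatorname{dist}(Z_j,\mathcal Z)\|_q\to0$. Round $Z_j$ to the nearest point of $\mathcal Z$, and pass to a subsequence along which the probabilities converge. The limit is supported on $\mathcal Z$, satisfies both constraints, and attains $H(s)$. ∎

## III. STABILITY ANALYSIS FOR PVI IN $L_{p,w}$-NORM

In this section, we bound the PVI error without using nonexpansiveness of the projection. A change of measure reduces one step of the iteration to Lemma 4.

**Lemma 5.** *Let $\beta\Lambda_p<1$ and $K=K_p(\beta)$. Suppose that $x,u\in\mathbb R^n$, $u\ne0$, and $\delta,e\ge0$ satisfy*
$$|\langle x,\psi(u)\rangle|\le\delta\|u\|^{p-1},\qquad\|x-u\|\le\beta e .$$
*Then $\|x\|\le K\delta+\beta\Lambda_p(e-K\delta)_+$.*

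*Proof.* By increasing $\delta$ and $e$ by arbitrarily small amounts and perturbing $u$, we may assume that $u$ has no zero entry. Let $X$ take the value $\|u\|x_i/u_i$ with probability $w_i|u_i|^p/\|u\|^p$. Then
$$\|X\|_p=\|x\|,\qquad\big\|X-\|u\|\big\|_p=\|x-u\|,\qquad\mathbb EX=\frac{\langle x,\psi(u)\rangle}{\|u\|^{p-1}} .$$

Choose $V$ with $\|V\|_q=1$ and $\mathbb E[VX]=\|X\|_p$, and put $t=\beta\|V-\mathbb EV\|_q$. Lemma 1 gives $t\le\beta\Lambda_p$, and Lemma 4 gives $|\mathbb EV|\le K(1-t)$. Therefore
$$\|x\|=\mathbb EV\,\mathbb EX+\mathbb E\big[(V-\mathbb EV)(X-\|u\|)\big]\le(1-t)K\delta+te .$$
The right side equals $K\delta+t(e-K\delta)$, which proves the claim. ∎

**Theorem 6.** *Suppose that (2) holds with $\beta\Lambda_p<1$. Then, for every $Q_0\in\mathcal Q_\Phi$ and $k\ge0$,*
$$\|Q_k-Q^*_\lambda\|\le K_p(\beta)\,\varepsilon+(\beta\Lambda_p)^k\,\|Q_0-Q_\lambda^*\| .$$
*Moreover, $\Gamma F_\lambda$ has a fixed point, and every fixed point $Q$ satisfies $\|Q-Q_\lambda^*\|\le K_p(\beta)\varepsilon$.*

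*Proof.* Write $K=K_p(\beta)$ and $e_k=\|Q_k-Q_\lambda^*\|$. We first show that
$$e_{k+1}\le K\varepsilon+\beta\Lambda_p(e_k-K\varepsilon)_+ . \tag{3}$$
Let $x=Q_{k+1}-Q_\lambda^*$ and $u=Q_{k+1}-F_\lambda Q_k$. By (2), $\|x-u\|\le\beta e_k$. If $u=0$, this already implies (3).

Otherwise, let $\bar Q=\Gamma Q^*_\lambda$. Since $Q_{k+1}-\bar Q\in\mathcal Q_\Phi$, condition (1) and Hölder's inequality give
$$|\langle x,\psi(u)\rangle|=|\langle\bar Q-Q_\lambda^*,\psi(u)\rangle|\le\varepsilon\|u\|^{p-1}.$$
Lemma 5 now yields (3).

Iterating (3) proves the error bound, and starting at a fixed point proves the last claim. By (3), the continuous map $\Gamma F_\lambda$ preserves the set $\{Q\in\mathcal Q_\Phi:\|Q-Q_\lambda^*\|\le K\varepsilon\}$. This set is nonempty, compact and convex, so Brouwer's theorem gives a fixed point. ∎

Theorem 6 shows that $L_p$ projections are compatible with quasi-optimality in part of the regime studied in [1]. If $\gamma_{p,w}<2/\Lambda_p-1$, then
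$$K_p(\gamma_{p,w})\le\frac1{1-\gamma_{p,w}\Lambda_p}<C(p).$$
In this range, the guarantee for PVI is stronger than the one for residual minimization in [1, Theorem 10]. For $p=4$, the range includes all $\gamma_{p,w}\le0.65$.

## IV. MATCHING LOWER BOUNDS IN $L_{p,w}$-NORM

Theorem 6 uses only the contraction rate. Bellman operators have more structure, especially in the on-policy case, and one might expect that structure to give better bounds. We now show that it does not.

### A. From error vectors to instances

**Lemma 7.** *Fix a one-action transition matrix $P$ and weights $w$. Let $x\ne0$, $u=x-\gamma Px$, and $c=\cos_p(x,u)$.*

1. *If $|c|<1$, there are a reward and a single feature for which PVI has a fixed point $Q$ with $Q-Q^*_\lambda=x$ and $\varepsilon\le|c|\,\|x\|$.*
2. *If $c<0$, then for $\Phi=x$ and $R=0$, PVI is $\theta_{k+1}=\varrho\,\theta_k$ with $\varrho>1$.*
3. *If $c<0$, there is $s\in(0,1)$ such that, for the transition matrix $(1-s)I+sP$ and $\Phi=R=x$, PVI is $\theta_{k+1}=\theta_k+1$.*

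*Proof.* Note that $u\ne0$ because $I-\gamma P$ is invertible.

For the first claim, set
$$a=\frac{\langle x,\psi(u)\rangle}{\|u\|^p},\qquad\phi=x-au,\qquad R=-a(I-\gamma P)u .$$
Then $Q_\lambda^*=-au$ has norm $|c|\|x\|<\|x\|$. Hence $\phi\ne0$, and $\varepsilon\le|c|\|x\|$ for $\Phi=\phi$. We also have $\phi-Q_\lambda^*=x$, so $\phi-F_\lambda\phi=u$. Since $\langle\phi,\psi(u)\rangle=0$, condition (1) shows that $Q=\phi$ is a fixed point.

For the second claim, (1) gives $\Gamma(\gamma Px)=\varrho x$, where $\varrho$ is the zero of the strictly increasing function $t\mapsto\langle x,\psi(tx-\gamma Px)\rangle$. This function is negative at $t=1$, so $\varrho>1$.

For the third claim, take $s=(1-\gamma)/(\varrho-\gamma)$. Then
$$\Gamma\big(x+\gamma\theta(1-s)x+\gamma\theta sPx\big)=\big(1+\theta[(1-s)\gamma+s\varrho]\big)x=(1+\theta)x .\qquad∎$$

### B. Realization on a cycle

It remains to make $\cos_p(x,x-\gamma Px)$ small or negative for a stationary chain. A *lazy cycle* is a matrix $P=(1-s)I+sS$, where $0<s<1$ and $S$ is the cyclic shift $(Sx)_i=x_{i+1}$. It is irreducible and aperiodic, and we equip it with its uniform stationary weights.

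The idea is to let $x$ grow geometrically and then decay geometrically around the cycle. The shift preserves the norm of $x$, while acting on its two parts as multiplication by two prescribed numbers.

**Lemma 8.** *Let $X$ take two distinct nonzero values $\xi_1,\xi_2$ with probabilities $t_1,t_2>0$. Suppose that $1/\xi_1+1/\xi_2\ne2$ and $r:=\|X-1\|_p/\|X\|_p<\gamma$. For each $N\ge1$, there are a lazy cycle $P$ on $2N+1$ states and a vector $x$ such that*
$$\cos_p(x,x-\gamma Px)=\cos_p(x,x-rSx)\longrightarrow\frac{\mathbb EX}{\|X\|_p}\qquad(N\to\infty).$$

*Proof.* Put $\rho_j=(1-1/\xi_j)/r$. The assumptions give $|\rho_1|\ne|\rho_2|$, and the definition of $r$ gives
$$\sum_{j=1}^2t_j|\xi_j|^p(|\rho_j|^p-1)=0 .$$
After relabeling, we therefore have $|\rho_1|>1>|\rho_2|$ and
$$B:=t_1|\xi_1|^p(|\rho_1|^p-1)=t_2|\xi_2|^p(1-|\rho_2|^p)>0 .$$

Index the states by $-N,\dots,N$, and define
$$x_i=\begin{cases}\rho_1^{\,i},&i\le0,\\ \rho_2^{\,i},&i>0,\end{cases}\qquad v=x-rSx .$$
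Then $v_i=x_i/\xi_1$ for $i<0$, and $v_i=x_i/\xi_2$ for $0\le i<N$. The remaining entries $x_N$ and $v_N$ tend to zero. Summing the geometric series gives
$$\sum_{i<0}|x_i|^p\to\frac{t_1|\xi_1|^p}{B},\qquad\sum_{0\le i<N}|x_i|^p\to\frac{t_2|\xi_2|^p}{B}.$$
Consequently,
$$\sum_i|x_i|^p\to\frac{\|X\|_p^p}{B},\qquad\sum_i|v_i|^p\to\frac1B,\qquad\sum_ix_i\psi(v_i)\to\frac{\mathbb EX}{B}.$$
The uniform weights cancel in $\cos_p$, so $\cos_p(x,v)\to\mathbb EX/\|X\|_p$.

Finally, take $s=\frac{r(1-\gamma)}{\gamma(1-r)}\in(0,1)$. Then $x-\gamma Px=(1-\gamma+\gamma s)v$, which is a positive multiple of $v$. ∎

### C. Sharpness of the threshold and the coefficient

**Theorem 9.** *Let $1<p<\infty$ and $0<\gamma<1$. Each of the following occurs for an on-policy instance with one feature on a lazy cycle.*

1. *For any given $K$ with $1\le K<K_p(\gamma)$, PVI has a fixed point $Q$ with $\|Q-Q^*_\lambda\|>K\varepsilon$.*
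2. *If $\gamma\Lambda_p>1$, then $\varepsilon=0$ and PVI diverges geometrically from every $\theta_0\ne0$.*
3. *If $\gamma\Lambda_p>1$, then $\Gamma F_\lambda$ has no fixed point.*

*Proof.* Let $m\in[0,1)$ satisfy $m>\mu_p(\gamma)$. We first construct a variable $X$ with two distinct values such that
$$\|X-1\|_p<\gamma\|X\|_p,\qquad|\mathbb EX|\le m\|X\|_p . \tag{4}$$
Choose a mean-zero two-valued $Z$ with $\|1+Z\|_q-\gamma\|Z\|_q<m$. Define
$$Y=\gamma\,\frac{|Z|^{q-1}\operatorname{sgn}Z}{\|Z\|_q^{q-1}},\qquad b=m-\mathbb EY .$$
Then $\|Y\|_p=\gamma$, and
$$\mathbb E[(1+Z)(Y+b)]=m+\gamma\|Z\|_q>\|1+Z\|_q .$$
Hölder's inequality gives $\|Y+b\|_p>1$. In particular $b\ne0$, and $X=(Y+b)/b$ satisfies (4). For every sufficiently small $\eta>0$, the variable $X-\eta$ meets all the hypotheses of Lemma 8.

For the first claim, choose $\max\{\mu_p(\gamma),0\}<m<1/K$. For small $\eta$ and large $N$, Lemma 8 gives $|\cos_p(x,x-\gamma Px)|<1/K$. Part 1 of Lemma 7 then applies.

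If $\gamma\Lambda_p>1$, Lemma 3 allows $m=0$. Then $\mathbb E(X-\eta)<0$, so $\cos_p(x,x-\gamma Px)<0$ for large $N$. Parts 2 and 3 of Lemma 7 give the remaining claims, since $(1-s)I+sP$ is again a lazy cycle. ∎

Theorems 6 and 9 show that $K_p(\beta)$ is the exact worst-case coefficient. This holds both over all soft control problems with contraction rate $\beta$ and over on-policy problems with $\gamma=\beta$. The coefficient is finite if and only if $\beta<1/\Lambda_p$. In particular, $p=2$ is the only exponent for which on-policy PVI is stable at every discount factor.

## V. LIMITING ANALYSIS OF PVI

### A. Large exponents

Theorem 9 is sharp in terms of the contraction rate (2), for which $\gamma_{p,w}$ is only an upper estimate. We next treat the limit considered in [1], where $n$ and $w$ are fixed and $p\to\infty$. In this limit, Theorem 6 is also sharp in terms of $\gamma_{p,w}$.

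**Theorem 10.**

1. *If $\gamma<1/2$, then for every instance and all sufficiently large $p$,*
$$\limsup_{k\to\infty}\|Q_k-Q_\lambda^*\|\le\frac{\varepsilon}{1-2\gamma_{p,w}},$$
*and the coefficient tends to $1/(1-2\gamma)$.*
2. *Let $\gamma\le1/2$, $K\ge1$, and $K(1-2\gamma)<1$. For every sufficiently large $p$, some two-state instance with uniform weights has a PVI fixed point whose error exceeds $K\varepsilon$.*
3. *If $\gamma>1/2$, there is a single two-state instance with uniform weights and $\varepsilon=0$ on which PVI diverges from every $\theta_0\ne0$, for all sufficiently large $p$.*

*Proof.* The first claim follows from Theorem 6 and Lemma 3, because $\Lambda_p<2$ and $\gamma_{p,w}\to\gamma$.

For the other claims, let both states move to state 1. For $0<\eta<2\gamma$, take $x=(1,\,2\gamma-1-\eta)$. Then
$$u=x-\gamma Px=(1-\gamma,\,-(1-\gamma+\eta)).$$
Since $|x_2|<1$ and $|u_2|>|u_1|$, we obtain
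$$\lim_{p\to\infty}\cos_p(x,u)=-x_2=1-2\gamma+\eta .$$
For small $\eta$, this limit lies in $(0,1/K)$ under the hypotheses of the second claim, and it is negative if $\gamma>1/2$. Lemma 7 completes the proof. ∎

Thus alignment with the $L_\infty$ geometry guarantees quasi-optimality of PVI exactly when $\gamma<1/2$. Residual minimization, by contrast, has the limiting coefficient $(1+\gamma)/(1-\gamma)$ for every $\gamma<1$ [1].

### B. Small contraction rates

Theorem 6 does not assert convergence when $\varepsilon>0$. We measure the failure of convergence by
$$\operatorname{osc}:=\limsup_{k,l\to\infty}\|Q_k-Q_l\| .$$
For $p=2$, this quantity is zero under (2). For the rest of this section, let $p\ne2$ and put
$$\nu=\min\Big\{\frac2p,\frac p2\Big\},\qquad\omega_p=\frac{\nu}{1-\nu}=\begin{cases}2/(p-2),&p>2,\\ p/(2-p),&p<2.\end{cases}$$
We write $\lesssim$ and $\asymp$ for relations that hold up to constants depending only on $p$.

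**Lemma 11** (cf. [16]). *If $\|\Gamma y-y\|\le B$ and $\|\Gamma y'-y'\|\le B$, then*
$$\|(\Gamma y-y)-(\Gamma y'-y')\|\lesssim B^{1-\nu}\|y-y'\|^\nu .$$

*Proof.* Let $u=\Gamma y-y$ and $u'=\Gamma y'-y'$, and set
$$\Delta=u-u',\qquad v=y'-y,\qquad g=\psi(u)-\psi(u'),\qquad s_i=|u_i|+|u_i'| .$$
Coordinates with $s_i=0$ contribute nothing to the sums below. The elementary estimate $|g_i|\asymp s_i^{p-2}|\Delta_i|$ and condition (1) give
$$J:=\langle v,g\rangle=\langle\Delta,g\rangle\asymp\sum_iw_is_i^{p-2}\Delta_i^2 .$$

Suppose that $p>2$. The Cauchy–Schwarz and Hölder inequalities give
$$J\lesssim\sum_iw_is_i^{p-2}v_i^2\lesssim B^{p-2}\|v\|^2 .$$
Since $|\Delta_i|\le s_i$, we also have $\|\Delta\|^p\lesssim J$, which proves the claim.

Suppose that $p<2$. Then $|g_i|\lesssim|\Delta_i|^{p-1}$, so $\|g\|_{q,w}^q\lesssim J\le\|v\|\,\|g\|_{q,w}$. Hence $J\lesssim\|v\|^p$. Hölder's inequality now gives $\|\Delta\|^2\lesssim B^{2-p}J\lesssim B^{2-p}\|v\|^p$. ∎

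For the matching example, we use rewards that the features cannot fit. They change the curvature of the loss on selected states while leaving the weights uniform.

Let $\chi_M(t)=\frac12[\psi(t+M)+\psi(t-M)]$, so that $\chi_0=\psi$. Given $M,\kappa>0$, set $(M_0,M_1)=(0,M)$ if $p>2$, and $(M_0,M_1)=(M,0)$ if $p<2$. Define $h(z)$ as the unique solution $t$ of
$$\chi_{M_0}(t)=\kappa\,\chi_{M_1}(z-\kappa t). \tag{5}$$
Each $\chi_M$ is odd, continuous and strictly increasing, and hence so is $h$.

**Lemma 12.** *Let $W\in\mathbb R^{d\times d}$, $b\in\mathbb R^d$, and $\tau>0$ with $\tau\max_{j,l}|W_{jl}|\le1/(4d)$. There is an on-policy instance with $4d$ states, uniform weights and positive transition probabilities on which PVI is*
$$\theta_{k+1}=h\big(\gamma\tau(W\theta_k+b)\big),$$
*with $h$ applied entrywise.*

*Proof.* The states are $(j,0,s)$ and $(j,1,s)$, where $1\le j\le d$ and $s=\pm1$. We specify the instance as follows.

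- Feature $j$ equals $s$ at $(j,0,s)$, equals $s\kappa$ at $(j,1,s)$, and vanishes elsewhere.
- The reward is $M_0$ at $(j,0,s)$ and $M_1+s\gamma\tau b_j$ at $(j,1,s)$.
- The probability of moving from $(j,1,s)$ to $(l,0,s')$ is $\frac1{4d}+\frac\tau2ss'W_{jl}$. All other transition probabilities are $\frac1{4d}$.

The transition matrix is positive and doubly stochastic. Put $z=\gamma\tau(W\theta+b)$. Each feature sums to zero over the states, so $F_\lambda\Phi\theta$ equals $M_0$ at $(j,0,s)$ and $M_1+sz_j$ at $(j,1,s)$.

The features have disjoint supports. Therefore the $j$-th projected coefficient minimizes
$$\sum_{s=\pm1}\big(|t-sM_0|^p+|\kappa t-z_j-sM_1|^p\big)$$
over $t$. The first-order condition is (5) with $z=z_j$. ∎

**Theorem 13.** *Let $p\ne2$ and $0<\beta\le1/4$.*

1. *Every instance with contraction rate $\beta$ satisfies $\operatorname{osc}\lesssim\beta^{\omega_p}\varepsilon$.*
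2. *There is a four-state on-policy instance with one feature and $\gamma=\beta$ on which PVI approaches a cycle of period two from every $\theta_0\ne0$, with $\operatorname{osc}\ge(\beta/8)^{\omega_p}\varepsilon>0$.*

*Proof.* For the first claim, Theorem 6 applies with $K_p(\beta)\le2$. Thus $\operatorname{osc}$ is finite, and it is zero if $\varepsilon=0$. If $\varepsilon>0$, then $\|Q_k-Q^*_\lambda\|\le4\varepsilon$ for large $k$, so $F_\lambda Q_k$ is within $2\varepsilon$ of $\mathcal Q_\Phi$. Lemma 11 and (2) give
$$(1-\beta)\operatorname{osc}\lesssim\varepsilon^{1-\nu}(\beta\operatorname{osc})^\nu,$$
which rearranges to the claim.

For the second claim, apply Lemma 12 with
$$d=1,\quad W=-1,\quad b=0,\quad\tau=\tfrac14,\quad M=1,\quad\kappa=\gamma/8 .$$
Then $\theta_{k+1}=-G(\theta_k)$, where $G(\theta)=h(2\kappa\theta)$ is odd and strictly increasing. By (5),
$$G(\theta)>\theta\iff\chi_{M_0}(\theta)<\kappa\chi_{M_1}(\kappa\theta).$$
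For $0\le t\le1$, we have $\chi_1(t)\ge t$ if $p>2$, and $\chi_1(t)\le t$ if $p<2$. For $0<\theta\le1$, the condition above therefore follows from $\theta^{p-1}<\kappa^2\theta$ in the first case, and from $\theta<\kappa^p\theta^{p-1}$ in the second. In both cases,
$$G(\theta)>\theta\quad\text{for }0<\theta<\kappa^{\omega_p}.$$

For $\theta_0\ne0$, the signs of $\theta_k$ alternate and $|\theta_{k+1}|=G(|\theta_k|)$. The sequence $|\theta_k|$ is monotone because $G$ is increasing, and it is bounded by Theorem 6. By the last display, its limit $\bar\theta$ is at least $\kappa^{\omega_p}$.

Finally, the feature $\phi$ satisfies $\|\phi\|\ge2^{-1/p}=\|R\|$, and $\varepsilon\le\|R\|/(1-\gamma)\le2\|\phi\|$. Hence
$$\operatorname{osc}=2\bar\theta\|\phi\|\ge\kappa^{\omega_p}\varepsilon .$$
Since $\operatorname{osc}>0$, the first claim also gives $\varepsilon>0$. ∎

In this example, $\gamma_{p,w}=4^{1/p}\gamma$ can be arbitrarily small. No condition of the form $\gamma_{p,w}\le c$ with $c>0$ therefore guarantees convergence. No such condition guarantees a unique fixed point either: taking $W=1$ gives the three fixed points $0$ and $\pm\bar\theta$.

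### C. Approximation of arbitrary dynamics

With more features, the same construction produces far more general behavior than a two-cycle.

**Theorem 14.** *Let $p\ne2$, $\gamma\in(0,1)$ and $\eta>0$, and let $g:[0,1]^m\to\mathbb R^m$ be continuous. There are an on-policy instance and a surjective linear map $L:\mathbb R^d\to\mathbb R^m$ such that PVI satisfies*
$$\|L\theta_{k+1}-g(L\theta_k)\|_\infty\le\eta\quad\text{whenever }L\theta_k\in[0,1]^m .$$

*Proof.* Let $\sigma=\psi^{-1}$ if $p>2$, and $\sigma=\psi$ if $p<2$. For any continuous nonpolynomial $\sigma$, the functions $y\mapsto\sigma(a^\top y+b)$ span a dense subspace of $C([0,1]^m)$ [17]. Hence there are $L$, $A$ and $b$ with
$$\|L\sigma(Ay+b)-g(y)\|_\infty\le\eta/2\quad\text{on }[0,1]^m .$$
Appending zero rows to $A$ and $b$, and an identity block to $L$, makes $L$ surjective.

Apply Lemma 12 with $W=AL$, and put $c=\gamma\tau$. Choose
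$$\kappa=\frac{M^{2-p}}{(p-1)c}\quad(p>2),\qquad\kappa=\frac{(p-1)M^{p-2}}{c^{p-1}}\quad(p<2).$$
As $M\to\infty$, we have $\kappa\to0$ and $\chi_M(t)/((p-1)M^{p-2})\to t$ locally uniformly. With $z=c\zeta$, equation (5) therefore tends to $\psi(t)=\zeta$ if $p>2$. If $p<2$, it tends to $t=\psi(\zeta)$ after division by $(p-1)M^{p-2}$.

By monotonicity in $t$ and $\zeta$, it follows that $h(c\zeta)\to\sigma(\zeta)$ locally uniformly. Since $\theta_{k+1}=h(c(AL\theta_k+b))$, a sufficiently large $M$ proves the claim. ∎

## VI. ALGORITHMS RELATED TO PVI

We now consider common modifications of PVI. Taking smaller steps does not move the threshold.

**Corollary 15.** *Let $\gamma\Lambda_p>1$, and let $\alpha_k>0$ satisfy $\sum_k\alpha_k=\infty$. On the instance of part 2 of Theorem 9, with feature $\phi$, both the damped iteration and the semi-gradient iteration,*
$$Q_{k+1}=(1-\alpha_k)Q_k+\alpha_k\Gamma F_\lambda Q_k,\qquad\theta_{k+1}=\theta_k+\alpha_k\langle\phi,\psi(F_\lambda Q_k-Q_k)\rangle,$$
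*diverge from every $\theta_0\ne0$.*

*Proof.* The first update multiplies $\theta_k$ by $1+\alpha_k(\varrho-1)$. The second adds $\alpha_kc\,\psi(\theta_k)$, where $c=-\langle\phi,\psi(\phi-\gamma P\phi)\rangle>0$. In both cases, $|\theta_k|$ increases by at least a fixed positive multiple of $\alpha_k$. ∎

Repeating the backup before each projection does restore stability, and the threshold determines how many backups are needed.

**Corollary 16.** *Consider $Q_{k+1}=\Gamma(F_\lambda^mQ_k)$. If $F_\lambda$ is a $\beta$-contraction on $\mathbb R^n$ and $m>\ln\Lambda_p/\ln(1/\beta)$, then Theorem 6 holds with $\beta^m$ in place of $\beta$. If $1\le m<\ln\Lambda_p/\ln(1/\gamma)$, the iteration diverges on some on-policy instance with one feature.*

*Proof.* The proof of Theorem 6 applies unchanged to $F_\lambda^m$.

For the converse, run the construction of Theorem 9 with discount $\gamma^m$, taking $N$ to be a large multiple of $m$. This gives $0<r<\gamma^m$ and $x$ with $\cos_p(x,x-rSx)<0$. As in Lemma 7, the choice $\Phi=x$ gives $\Gamma(rSx)=\varrho x$ with $\varrho>1$.

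Since $m$ is coprime to $2N+1$, some power $P$ of $S$ is a single cycle with $P^m=S$. With this $P$ and $R=0$, each step multiplies $\theta_k$ by $\gamma^m\varrho/r>1$. ∎

Because $\Lambda_p<2$, any $m\ge\ln2/\ln(1/\beta)$ suffices for all $p$.

## VII. EXAMPLES

We close with two divergent instances that can be checked by hand. Both have zero rewards and uniform weights, so $Q_\lambda^*=0$ is exactly representable.

### A. On-policy divergence on three states

Take the cycle $1\to2\to3\to1$ with $\phi=(2,4,3)$, $p=4$ and $\gamma=0.95$. Then $\phi-\gamma P\phi=(-1.8,\,1.15,\,1.1)$, and
$$2(-1.8)^3+4(1.15)^3+3(1.1)^3=-1.5875<0 .$$
By Lemma 7, $L_4$-PVI diverges geometrically from every $\theta_0\neq0$. On the same instance, $L_2$-PVI converges.

### B. Divergence with $\gamma_{p,w}<1$

Let two states both move to state 1, and take $\phi=(4,1)$ and $p=3$. Condition (1) gives $\theta_{k+1}=\frac43\gamma\,\theta_k$. For $3/4<\gamma<2^{-1/3}$, PVI therefore diverges although $\gamma_{p,w}=2^{1/3}\gamma<1$. On the same instance, the minimizer of the Bellman residual is exactly $Q^*_\lambda$.
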